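# Exact Moderate Deviations of Lossy Source Coding under Cramér's Condition, and a Tail Criterion Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-length lossy compression of a memoryless source at rates $R(D)\pm\epsilon_n$, where $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. Earlier results in this moderate-deviations (MD) regime give the leading term of the logarithm of the optimal excess-distortion probability. We find the probability itself, and the probability of correct decoding, up to a factor $1+O(\epsilon_n)$. We assume an interior distortion level, a finite distortion measure that is continuous and coercive in the reproduction letter, and a tilted information with positive variance and a finite exponential moment. No differentiability of the rate-distortion function is assumed. The moment condition holds for finite alphabets and, under norm-power distortion, for every source on $\mathbb R^k$ with a finite moment of some positive order. When the tilted information only has finite positive variance, we give a necessary and sufficient condition, along monotone sequences, for the dispersion to determine the MD exponent.

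## I. Introduction

The rate-distortion function $R=R(P,D)$ is the least rate at which a memoryless source $P$ can be reproduced within distortion $D$ [1]. A finer description of the problem is given by $e_n(r)$, the least excess-distortion probability of a code of blocklength $n$ and rate $r$.

At a fixed rate above $R$, Marton [2] found the exponent of $e_n(r)$ for finite alphabets. The exponent of correct decoding below $R$ appears in [3], and Gaussian sources are treated in [4]. At a fixed error probability, the excess rate is governed by the dispersion $V$ [5], [6]. For finite alphabets, Tan [7] recently showed that the next term in the rate is $\frac{\log n}{2n}+O(\frac1n)$.

The MD regime lies between these two. Following the channel-coding work of Altuğ and Wagner [8], Tan [9] proved that
$$\lim_{n\to\infty}\frac{1}{n\epsilon_n^2}\log e_n(R+\epsilon_n)=-\frac1{2V}.\tag{1}$$
His main theorem assumes finite alphabets, twice differentiability of $R(\cdot,D)$, $V>0$, $\epsilon_n\to0$ and $n\epsilon_n^2/\log n\to\infty$. He also treated the quadratic Gaussian source. Zhou, Tan and Motani [10] removed the factor $\log n$ while keeping the smoothness assumption. In [11] they found the MD exponent of Gaussian codebooks when $X^2$ has an exponential moment. These results leave a factor $e^{o(n\epsilon_n^2)}$ undetermined.

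We determine this factor. Under the assumptions in the abstract, made precise in Section II and Theorem 1, every positive sequence with $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$ satisfies
$$e_n(R+\epsilon_n)\sim\sqrt{\frac{V}{2\pi n\epsilon_n^2}}\;\exp\Big[-nF\Big(\epsilon_n-\frac{\log n}{2n}\Big)\Big].\tag{2}$$
Here $F(\epsilon)$ is Marton's exponent at rate $R+\epsilon$, and $\sim$ means that the ratio tends to one. One proof covers discrete sources, Gaussian sources, and heavy-tailed sources such as the Cauchy source under squared error. We then drop the exponential moment and characterize when the exponent in (1) survives. Finite positive dispersion suffices for correct decoding, but not for excess distortion.

The closest work in technique is [7], which concerns finite alphabets and error probabilities bounded away from 0 and 1. From it we take the idea of gaining a factor $1/n$ in the converse by controlling tilted information and distortion jointly under a reverse change of measure. A pairing argument is also used there, to prove nondegeneracy. Our proof applies such an estimate to a tilted source, which we construct as a local saddle point of Blahut's function [12]. Blahut's and Marton's exponents can differ globally; see [13].

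The direct part combines the distortion-ball method of [6], [14] with the standard extraction of a Bernoulli component; see, e.g., [15]. The final tail computation follows Bahadur and Rao [16]. The tail criterion in Section IV is that of Ledoux [17] and Eichelsbacher and Löwe [18] for i.i.d. sums, and our contribution there is its transfer to optimal codes. Refined MD expansions for channel coding appear in [19].

## II. System Model and Basic Definitions

Logarithms are natural, and $\bar\Phi$ is the standard Gaussian tail function. The source $X^n\sim P^n$ has a standard Borel alphabet $\mathcal X$. The reproduction alphabet $\mathcal Y$ is a separable metric space. We write $d(x^n,y^n)=\frac1n\sum_i d(x_i,y_i)$ and
$$R(Q,D)=\inf\{I(Q,W):\mathbb E_{Q\times W}\,d(X,Y)\le D\}.$$
Two assumptions are in force throughout.

**(A1)** The function $d:\mathcal X\times\mathcal Y\to[0,\infty)$ is measurable in $x$ and continuous in $y$. The set $\{y:d(x,y)\le K\}$ is compact for all $x$ and $K$.

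**(A2)** $R:=R(P,D)>0$, and $R(P,D')<\infty$ for some $D'<D$.

For finite alphabets, (A1) is automatic and (A2) says that $D_{\min}<D<D_{\max}$. The letters $c,C$ denote positive constants that depend only on $(P,d,D)$ and may change from line to line. Expectations are under $P$ unless stated otherwise.

**Definition 1.** A code of rate $r$ is a set of at most $e^{nr}$ words in $\mathcal Y^n$. Its excess-distortion probability is the probability that no codeword satisfies $d(X^n,y^n)\le D$. The infimum over all such codes is $e_n(r)$.

We combine the exponents of [2] and [3] into one function:
$$F(\epsilon)=\begin{cases}\inf\{D(Q\|P):R(Q,D)\ge R+\epsilon\},&\epsilon\ge0,\\ \inf\{D(Q\|P):R(Q,D)\le R+\epsilon\},&\epsilon<0.\end{cases}$$

We next recall the dual description of $R$ [20], [6], in the form we need. By (A1), $\mathcal Y$ is locally compact and $\sigma$-compact. The subprobability measures $q$ on $\mathcal Y$ therefore form a compact metrizable convex set in the vague topology. For $\lambda>0$, put
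$$\Lambda_{q,\lambda}(x)=-\log\int e^{-\lambda d(x,y)}q(dy)\ge0,\qquad J_{q,\lambda}=\Lambda_{q,\lambda}-\lambda D.$$
For $q\neq0$, define the test channel $W(dy|x)=e^{\Lambda_{q,\lambda}(x)-\lambda d(x,y)}q(dy)$. With primes denoting derivatives in $\lambda$,
$$J'_{q,\lambda}(x)=\mathbb E_W[d\mid x]-D,\qquad J''_{q,\lambda}(x)=-\operatorname{Var}_W(d\mid x).$$
For fixed $x$, the functions $J,J',J''$ are continuous in $(q,\lambda)$, because $d^ke^{-\lambda d}$ vanishes at infinity in $y$. Moreover,
$$\mathbb E_W[e^{\lambda d}\mid x]\le e^{\Lambda_{q,\lambda}(x)},\quad\text{so}\quad \mathbb E_W[(\lambda d)^k\mid x]\le C_k\big(1+\Lambda_{q,\lambda}(x)\big)^k.\tag{3}$$
The Gibbs variational principle gives, for every source $Q$,
$$\inf_q\sup_{\lambda>0}\mathbb E_QJ_{q,\lambda}\le R(Q,D).\tag{4}$$
If $\mathbb E_Q\Lambda_{q,\lambda}<\infty$, using the channel $W$ gives
$$R\big(Q,D+\mathbb E_QJ'_{q,\lambda}\big)\le\mathbb E_QJ_{q,\lambda}-\lambda\,\mathbb E_QJ'_{q,\lambda}.\tag{5}$$

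Let $-\lambda^*$ be a supporting slope of the convex function $R(P,\cdot)$ at $D$. This function tends to zero at infinity: replace the output by a fixed $y_0$ whenever $d(X,y_0)\le K$, and let $K\to\infty$. Hence $\lambda^*>0$. Since $\Lambda_{q,\lambda}$ is nonnegative, nondecreasing and concave in $\lambda$,
$$\tfrac12\Lambda_{q,\lambda^*}\le\Lambda_{q,\lambda}\le2\Lambda_{q,\lambda^*}\quad\text{for }\lambda\in\mathcal I:=[\lambda^*/2,2\lambda^*].\tag{6}$$
By Fatou's lemma and compactness, $\sup_\lambda\mathbb EJ_{q,\lambda}$ has a minimizer $q^*$. Then (4) and (5) yield
$$\mathbb EJ_{q^*,\lambda}\le R\le\mathbb EJ_{q,\lambda^*}\quad\text{for all }q,\lambda.\tag{7}$$

Write $\Lambda^*=\Lambda_{q^*,\lambda^*}$. The *tilted information* and the *dispersion* are
$$j=J_{q^*,\lambda^*},\qquad V=\operatorname{Var}j(X).$$
For the relation to the derivative formula used in [5], [9], see [21, Theorem 2.2]. By (7), $\mathbb Ej=R$. Differentiating in $\lambda$, and along the segment from $q^*$ to $\delta_y$, gives
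$$\mathbb EJ'_{q^*,\lambda^*}=0,\qquad \mathbb E\,e^{\Lambda^*(X)-\lambda^*d(X,y)}\le1\quad\text{for all }y.\tag{8}$$
Integrating the second relation against $q^*$ shows that $q^*$ has mass one.

Finally, whenever $\mathbb E\Lambda_{q,\lambda}<\infty$,
$$\mathbb EJ'_{q,\lambda}=0\quad\Longrightarrow\quad\mathbb EJ''_{q,\lambda_1}<0\ \text{ for all }\lambda_1>0.\tag{9}$$
Otherwise $d(x,\cdot)$ would be $q$-a.e. constant for almost every $x$. By Fubini's theorem some $y$ would satisfy $\mathbb Ed(X,y)=D$, contradicting $R>0$. Components of saddle points are interchangeable, so (9) and the strict convexity of $-\log$ show that (7) determines $j$ almost surely.

## III. Sources Satisfying Cramér's Condition

**Theorem 1.** *Assume (A1), (A2), $V>0$, and $\mathbb Ee^{\theta j(X)}<\infty$ for some $\theta>0$. There are $\epsilon_0,C>0$ such that, for all $n\ge1$ and $0\le\epsilon\le\epsilon_0$,*
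$$\left|\frac{e_n\big(R+\epsilon+\frac{\log n}{2n}\big)}{\bar\Phi\big(\sqrt{2nF(\epsilon)}\big)}-1\right|\le C\Big(\epsilon+\frac1{\sqrt n}\Big),\tag{10}$$
$$\left|\frac{1-e_n\big(R-\epsilon+\frac{\log n}{2n}\big)}{\bar\Phi\big(\sqrt{2nF(-\epsilon)}\big)}-1\right|\le C\Big(\epsilon+\frac1{\sqrt n}\Big).\tag{11}$$
*Furthermore, $F(\pm\epsilon)=\epsilon^2/(2V)+O(\epsilon^3)$.*

Taking $\epsilon=\epsilon_n-\frac{\log n}{2n}$ in (10) gives (2), and hence (1). By (11), formula (2) also describes $1-e_n(R-\epsilon_n)$, with $F(-\epsilon_n-\frac{\log n}{2n})$ in the exponent. If $\epsilon_n=o(n^{-1/3})$, both probabilities are asymptotic to $\bar\Phi(\epsilon_n\sqrt{n/V})$. For $\epsilon=O(n^{-1/2})$, the theorem agrees with the third-order term of [7].

For finite alphabets the moment condition is automatic. Theorem 1 therefore strengthens [9, Theorem 1] at every interior distortion level. It does not cover the endpoint $D=D_{\min}$.

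As an example, take the Gaussian source under squared error with $0<D<\sigma^2$. Here $V=\frac12$ and $F(\epsilon)=\frac12(e^{2\epsilon}-1-2\epsilon)$ [4], so
$$e_n(R+\epsilon_n)\sim\frac{n^{(e^{2\epsilon_n}-1)/2}}{2\epsilon_n\sqrt{\pi n}}\exp\Big[-\frac n2\big(e^{2\epsilon_n}-1-2\epsilon_n\big)\Big].$$
Much heavier tails are allowed, because the moment condition concerns $j(X)$ rather than $X$.

**Proposition 2.** *Let $\mathcal X=\mathcal Y=\mathbb R^k$ and $d(x,y)=\|x-y\|^\beta$ with $\beta>0$. Suppose that $D>0$, $R>0$, and $\mathbb E\|X\|^\alpha<\infty$ for some $\alpha>0$. Then (A1), (A2) and the moment condition of Theorem 1 hold. If $P$ has unbounded support, then also $V>0$.*

*Proof.* Assumption (A1) is clear. Quantizing $X$ on any cubic grid gives finite entropy, which proves (A2). Let $A_m$ be the unit cube centered at $m\in\mathbb Z^k$. Taking $y=m$ in (8) gives $\mathbb E[e^{\Lambda^*};A_m]\le C$. Two applications of Hölder's inequality give, for $0<\theta<1$,
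$$\mathbb Ee^{\theta\Lambda^*}\le C\sum_mP(A_m)^{1-\theta}\le C\Big(\sum_mP(A_m)(1+\|m\|)^\alpha\Big)^{1-\theta}\Big(\sum_m(1+\|m\|)^{-\alpha(1-\theta)/\theta}\Big)^\theta.$$
This is finite for $\theta<\alpha/(\alpha+k)$. The last claim holds because $j(x)\to\infty$ as $\|x\|\to\infty$. ∎

The proof of Theorem 1 uses three lemmas. The first replaces the smoothness assumption of [9] and is proved in the appendix. We decrease $\epsilon_0$ finitely many times below.

**Lemma 3.** *Under the hypotheses of Theorem 1, to each $|\epsilon|\le\epsilon_0$ correspond a real number $s$, a probability measure $q$, a number $\lambda\in\mathcal I$ and a source $Q$ with the following properties. Write $\Lambda=\Lambda_{q,\lambda}$ and $J=J_{q,\lambda}$.*

*(a) $dQ/dP=\exp\{s(J-R-\epsilon)+F(\epsilon)\}$, $\ \mathbb E_QJ=R+\epsilon$, and $\mathbb E_QJ'=0$.*

*(b) $\mathbb E_Qe^{\Lambda(X)-\lambda d(X,y)}\le1$ for every $y$.*

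*(c) $\mathbb E_Pe^{c\Lambda}+\mathbb E_Qe^{c\Lambda}\le C$, $\ \operatorname{Var}_QJ\ge c$, and $\mathbb E_QJ''\le-c$.*

*(d) As $\epsilon\to0$, we have $s=\epsilon(1/V+o(1))$, $J\to j$ in $P$-probability, and $F(\epsilon)=\epsilon^2/(2V)+O(|\epsilon|^3)$.*

The second lemma bounds the failure probability of a random code. It needs no moment assumption, and we use it again in Section IV.

Fix a probability measure $q$, a number $\lambda\in\mathcal I$, and constants $0<a<b$ and $p>0$. Given $x^n$, draw two independent outputs from $W(\cdot|x_i)$ for each $i$. Let $d_i,\tilde d_i$ be their distortions. Call $i$ *marked* if $a\le|d_i-\tilde d_i|\le b$, and let $N$ count the marked indices. Put $m_i=(d_i+\tilde d_i)/2$ for marked $i$, and $m_i=d_i$ otherwise. Define
$$T=\sum_i(m_i-D),\qquad\mathcal B_k=\{N<pn\}\cup\{T^2>c_1kn\}.$$

**Lemma 4.** *There are $c_1,c_2,n_0>0$, depending only on $a,b,p,\lambda^*$, such that the following holds for $n\ge n_0$, $t\ge0$ and $0\le k\le n$. Let $\omega(x^n)$ be the probability that none of $\lfloor\sqrt n\,e^t\rfloor$ independent $q^n$-distributed words is within distortion $D$ of $x^n$. If $\sum_iJ_{q,\lambda}(x_i)\le t-k$, then*
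$$\omega(x^n)\le\exp(-c_2e^{k/2})+2\,\mathbb P(\mathcal B_k\mid x^n).$$

*Proof.* Changing measure from $q$ to $W$ gives, for every $\ell>0$,
$$q^n\{y^n:d(x^n,y^n)\le D\}\ge e^{k-t-\lambda\ell}\;\mathbb P\Big(-\ell\le\sum_i(d_i-D)\le0\,\Big|\,x^n\Big).\tag{12}$$
Exchanging $d_i$ and $\tilde d_i$ at a marked index preserves their joint law. So $\sum_i(d_i-D)$ has the law of $T+U$, where
$$U=\sum_{i\text{ marked}}\xi_i\delta_i,\qquad\delta_i=|d_i-\tilde d_i|/2,$$
and the $\xi_i$ are independent fair signs.

Condition on pairs $(d_i,\tilde d_i)$ for which $\mathcal B_k$ fails. Then $|T|\le\sqrt{c_1}\,n$. For $|u|\le1$, the sum $\sum\delta_i\tanh(u\delta_i)$ over marked indices has absolute value at least $cn|u|$. If $c_1$ is small, this sum therefore equals $-T$ for some $u$ with $|u|\le C|T|/n\le1$.

Tilt the signs by $e^{uU}$. Under the tilted law, $U$ has mean $-T$, variance in $[cn,Cn]$, and bounded independent summands. By the Berry–Esseen theorem, the event $\{-\ell\le T+U\le0\}$ has tilted probability at least $n^{-1/2}$, for a large constant $\ell$ and $n\ge n_0$. On this event, the density of the original law with respect to the tilted law is
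$$e^{-uU}\prod_{i\text{ marked}}\cosh(u\delta_i)\ge e^{-CT^2/n-\ell}\ge e^{-k/2-\ell},$$
again for small $c_1$.

If $\mathbb P(\mathcal B_k|x^n)\le\frac12$, the right side of (12) is thus at least $cn^{-1/2}e^{k/2-t}$. The claim follows from $(1-z)^M\le e^{-Mz}$. In the other case it is trivial. ∎

The third lemma limits what one codeword can cover. We use the Kolmogorov–Rogozin inequality [22] in the following form. Suppose at least $m$ terms of a sum of independent variables put mass at most $1-\eta$ on every interval of length $\ell$. Then the sum puts mass at most $C(\eta,\ell)/\sqrt m$ on every unit interval.

**Lemma 5.** *In the setting of Lemma 3, let $S=\sum_iJ(X_i)$. There are sets $\mathcal T_n$ with $P^n(\mathcal T_n^c)\le Ce^{-cn}$ such that, for all $n\ge2$, $|\epsilon|\le\epsilon_0$, $y^n\in\mathcal Y^n$ and $u\in\mathbb R$,*
$$Q^n\big(X^n\in\mathcal T_n,\ d(X^n,y^n)\le D,\ u<S\le u+1\big)\le\frac{Ce^{-u}}n.\tag{13}$$

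*Proof.* *The typical set.* Let $d_K=\min(d,K)$, extended continuously by the value $K$ to the one-point compactification of $\mathcal Y$. Since $R>0$, we have $\mathbb Ed(X,y)>D$ for all $y$. By compactness, there are $K,\alpha>0$ with $\min_y\mathbb Ed_K(X,y)>D+4\alpha$.

By dominated convergence, the compactification has a finite cover by open sets $O$ satisfying $\mathbb E\inf_{y\in O}d_K(X,y)>D+4\alpha$. Hoeffding's inequality then shows that, outside a set of $P^n$-probability $Ce^{-cn}$,
$$\sum_id_K(x_i,y)\ge n(D+4\alpha)\quad\text{for all }y.\tag{14}$$

Fix $0<\delta\le\frac16$ with $3\delta K\le2\alpha$. By (A1), we can choose a compact set $\mathcal Y_0$ and then $\beta>\alpha$ so that
$$A=\Big\{x:\inf_{y\notin\mathcal Y_0}d(x,y)>D/\delta,\ \max_{y\in\mathcal Y_0}d(x,y)\le\beta/2\Big\}$$
has $P(A)>1-\delta$. Let $\mathcal T_n$ consist of the sequences that satisfy (14) and have at most $2\delta n$ letters outside $A$. Then $P^n(\mathcal T_n^c)\le Ce^{-cn}$.

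*Many exchanges change the distortion.* Suppose $x^n\in\mathcal T_n$ and $d(x^n,y^n)\le D$. If no such $x^n$ exists, (13) is trivial. The set
$$H=\{i:x_i\in A,\ d(x_i,y_i)\le D/\delta\}$$
has at least $(1-3\delta)n\ge n/2$ elements, and $y_i\in\mathcal Y_0$ for $i\in H$. Define
$$\Delta_{il}=d(x_i,y_l)+d(x_l,y_i)-d(x_i,y_i)-d(x_l,y_l).$$
By (14), $\sum_{i\in H}d(x_i,y)\ge n(D+2\alpha)$ for every $y$. Hence
$$\sum_{i,l\in H}\Delta_{il}\ge4\alpha n|H|\ge2\alpha n^2.$$
Call a pair *active* if $\alpha\le|\Delta_{il}|\le\beta$. Since $|\Delta_{il}|\le\beta$ on $H\times H$, at least $(\alpha/\beta)n^2$ ordered pairs are active.

For a matching $\mu$ consisting of $\lfloor n/2\rfloor$ disjoint pairs, let $\mathcal A_\mu$ be the set of sequences for which a fraction at least $\alpha/(2\beta)$ of these pairs is active. For our $x^n$ and a uniformly random $\mu$, the active fraction has mean at least $\alpha/\beta$. Thus $x^n\in\mathcal A_\mu$ with probability at least $\alpha/(2\beta)$. By averaging over $\mu$, it suffices to prove (13) with $\mathcal T_n$ replaced by $\mathcal A_\mu$, for each fixed $\mu$.

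*Reverse change of measure.* Put $\Sigma=\sum_id(X_i,y_i)$. Let $\tilde Q$ be the product probability measure whose $i$th factor is proportional to $e^{\Lambda(x)-\lambda d(x,y_i)}Q(dx)$. By Lemma 3(b), its normalizing constants are at most one. The probability to be bounded is therefore at most
$$e^{-u}\,\mathbb E_{\tilde Q}\big[e^{-\lambda(nD-\Sigma)};\ \Sigma\le nD,\ \mathcal A_\mu,\ u<S\le u+1\big].\tag{15}$$

The density $d\tilde Q/dQ^n$ is proportional to $e^{S-\lambda\Sigma}$. Exchanging the source letters within pairs of $\mu$ preserves $Q^n$, $S$ and $\mathcal A_\mu$. Conditionally on the orbit of $X^n$ under these exchanges, the pairs are thus oriented independently, with odds $e^{\pm\lambda\Delta_{il}}$.

An active pair contributes to $\Sigma$ one of two values that differ by at least $\alpha$. Each has probability at least $(1+e^{2\lambda^*\beta})^{-1}$. On $\mathcal A_\mu$, the Kolmogorov–Rogozin inequality bounds the conditional probability that $\Sigma$ lies in any unit interval by $C/\sqrt n$. Summing a geometric series, we bound (15) by
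$$Ce^{-u}n^{-1/2}\,\tilde Q(u<S\le u+1).$$

At least $n/2$ of the $y_i$ lie in $\mathcal Y_0$. For small $\epsilon$ we have $dQ/dP\ge\frac12e^{s\Lambda}$ and $(1+s)\Lambda\ge0$. The corresponding factors of $\tilde Q$ therefore dominate the measure
$$\nu(dx)=\tfrac12\exp\Big(-2\lambda^*\max_{y\in\mathcal Y_0}d(x,y)\Big)P(dx),$$
which is equivalent to $P$ and does not depend on $\epsilon$. Since $V>0$ and $J\to j$ in probability, there are fixed numbers $z_1<z_2$ with $\nu(J<z_1)\ge c$ and $\nu(J>z_2)\ge c$ for all small $\epsilon$. A second use of the Kolmogorov–Rogozin inequality gives $\tilde Q(u<S\le u+1)\le C/\sqrt n$. ∎

*Proof of Theorem 1.* The expansion of $F$ is in Lemma 3(d). For (10) and (11) we may assume that $n$ is large, by enlarging $C$. Let $|\epsilon|\le\epsilon_0$ have either sign, and take the objects of Lemma 3. Put
$$t=n(R+\epsilon),\qquad r=R+\epsilon+\frac{\log n}{2n},\qquad F=F(\epsilon).$$
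Then $e^{nr}=\sqrt n\,e^t$ and
$$\frac{dP^n}{dQ^n}=e^{-nF-s(S-t)}.\tag{16}$$
We prove, starting with the direct part, that
$$|e_n(r)-P^n(S>t)|\le Cn^{-1/2}e^{-nF}.\tag{17}$$
For small $\epsilon_0$, terms of size $Ce^{-cn}$ can be absorbed into the right side.

*Direct part.* Run the construction preceding Lemma 4 with $X^n\sim Q^n$. By (3), Jensen's inequality and Lemma 3, the $d_i$ have mean $D$ and a uniformly bounded exponential moment. Also $\mathbb E_Q(d_i-\tilde d_i)^2=-2\mathbb E_QJ''\ge c$. We can therefore choose $a,b,p$, independently of $\epsilon$, so that each index is marked with probability at least $4p$. By symmetry $\mathbb E_Qm_i=D$, and $|m_i-d_i|\le b/2$.

Split the indices into two halves. On $\mathcal B_k$, some half has fewer than $pn$ marks or contributes more than $\frac12\sqrt{c_1kn}$ in absolute value to $T$. For $k\le n$, Hoeffding's and Bernstein's inequalities bound the probability of this event, for a given half, by $Ce^{-ck}$. The other half is independent of that event. By the Berry–Esseen theorem, its contribution to $S$ lies in any unit interval with probability at most $C/\sqrt n$.

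With $\mathcal E_k=\{t-k-1<S\le t-k\}$, we obtain
$$\mathbb P_Q(\mathcal B_k\cap\mathcal E_k)\le Cn^{-1/2}e^{-ck},\qquad Q^n(\mathcal E_k)\le Cn^{-1/2}.$$
Lemma 4 now gives $\mathbb E_Q[\omega(X^n);\mathcal E_k]\le Cn^{-1/2}e^{-ck}$. Random coding and (16) yield
$$e_n(r)\le P^n(S>t)+P^n(S\le t-n)+Cn^{-1/2}e^{-nF}\sum_{k=0}^{n-1}e^{|s|(k+1)-ck}.$$
The sum is bounded for small $\epsilon_0$. By Lemma 3(c) and (d), $\mathbb E_PJ\to R$ as $\epsilon\to0$, so Bernstein's inequality gives $P^n(S\le t-n)\le e^{-cn}$. This proves the upper bound in (17).

*Converse.* Take any code with at most $\sqrt n\,e^t$ words. By (16) and Lemma 5, the $P^n$-probability that $S>t$ and the distortion constraint is met is at most
$$Ce^{-cn}+\sqrt n\,e^t\sum_{k\ge0}e^{-nF+|s|(k+1)}\,\frac{Ce^{-t-k}}n\le Cn^{-1/2}e^{-nF}.$$
This proves the lower bound in (17).

*Evaluation of the tail.* Let $M(u)=e^{u^2/2}\bar\Phi(u)$ and $u=|s|\sqrt{n\operatorname{Var}_QJ}$. For $\epsilon\ge0$ we have $s\ge0$, and the function $z\mapsto e^{-sz}\mathbf 1\{z>0\}$ has total variation at most two. So (16) and the Berry–Esseen theorem give
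$$P^n(S>t)=e^{-nF}\big[M(u)+O(n^{-1/2})\big].$$
For $\epsilon\le0$, the same formula holds for $P^n(S\le t)$.

By Lemma 3(a) and (c),
$$F=\log\mathbb E_Qe^{-s(J-R-\epsilon)}=\tfrac12s^2\operatorname{Var}_QJ+O(|s|^3).$$
Hence $w:=\sqrt{2nF}=u(1+O(|s|))$. The Mills ratio bounds give $|M'(z)|\le C/(1+z^2)$ and $M(z)\ge c/(1+z)$ for $z\ge0$. The first bound implies
$$|M(w)-M(u)|\le\frac{C|s|u}{1+u^2}\le\frac C{\sqrt n}.$$
Since $e^{-nF}M(w)=\bar\Phi(w)$, (17) shows that the relative errors in (10) and (11) are at most
$$\frac{C}{\sqrt n\,M(w)}\le\frac{C(1+w)}{\sqrt n}\le C\Big(|\epsilon|+\frac1{\sqrt n}\Big).\qquad∎$$

## IV. Sources with Finite Dispersion

We now remove the exponential moment. Put $Z_i=j(X_i)-R$, $Z=Z_1$ and $G_n=\sum_{i\le n}Z_i$. The next theorem compares optimal codes with this random walk.

**Theorem 6.** *Assume (A1), (A2) and $V<\infty$. There are $c,C>0$ such that, for all $n$ and all real $\epsilon,\gamma$ with $C(n\epsilon^2+\log n)\le\gamma\le n$,*
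$$\mathbb P(G_n>n\epsilon+\gamma)-e^{-\gamma}\le e_n(R+\epsilon)\le\mathbb P(G_n>n\epsilon-\gamma)+Ce^{-c\gamma}.\tag{18}$$

The lower bound is due to Kostina and Verdú [6, Theorem 7]. The upper bound has an exponentially small remainder although only a second moment is assumed. The reason is that, by (3), a large total distortion is exponentially unlikely unless $G_n$ is also large.

*Proof.* We may assume that $n$ is large and $|\epsilon|\le R/2$. For the direct part, use Lemma 4 with $(q^*,\lambda^*)$, $t=n(R+\epsilon)-\frac12\log n$ and $k=\gamma/2$. By (8) and (9), we can choose $a,b,p$ so that the marking probability under $P$ is at least $2p$. Since $\gamma\ge\log n$,
$$e_n(R+\epsilon)\le\mathbb P(G_n>n\epsilon-\gamma)+Ce^{-c\gamma}+2\,\mathbb P(\mathcal B_k,\ G_n\le n\epsilon).$$
Hoeffding's inequality gives $\mathbb P(N<pn)\le e^{-cn}$. It remains to treat the event $|T|>\tau:=\sqrt{c_1kn}$.

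If $\mathbb EU^2<\infty$ and $\mathbb Ee^{-U}<\infty$, then $\log\mathbb Ee^{-\theta(U-\mathbb EU)}=O(\theta^2)$ for $0\le\theta\le\frac12$. By Chernoff's bound, a sum of $n$ independent copies of $U$ then falls more than $z=O(n)$ below its mean with probability at most $e^{-cz^2/n}$.

The variables $m_i$ are nonnegative, have mean $D$, and have finite variance by (3). Thus $\mathbb P(T<-\tau)\le e^{-c\gamma}$.

The variables $U_i=j(X_i)-\lambda^*m_i$ also have finite variance, and (3) gives $\mathbb Ee^{-U_i}\le e^{\lambda^*(D+b/2)}$. On the event $\{T>\tau,\ G_n\le n\epsilon\}$,
$$\sum_i(U_i-\mathbb EU_i)=G_n-\lambda^*T\le n|\epsilon|-\lambda^*\tau\le-\lambda^*\tau/2,$$
because $\gamma\ge Cn\epsilon^2$. This event too has probability at most $e^{-c\gamma}$.

For the converse, (8) shows that each word $y^n$ satisfies
$$\mathbb P\big(d(X^n,y^n)\le D,\ G_n>n\epsilon+\gamma\big)\le e^{-n(R+\epsilon)-\gamma}.$$
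Summing over the codewords completes the proof. ∎

**Theorem 7.** *Assume (A1), (A2) and $0<V<\infty$. Let $\epsilon_n>0$ satisfy $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$.*

*(i) The probability of correct decoding satisfies*
$$\lim_{n\to\infty}\frac1{n\epsilon_n^2}\log\big(1-e_n(R-\epsilon_n)\big)=-\frac1{2V}.$$

*(ii) Suppose also that $\epsilon_n$ is nonincreasing and $n\epsilon_n^2$ is nondecreasing. Then*
$$\lim_{n\to\infty}\frac1{n\epsilon_n^2}\log e_n(R+u\epsilon_n)=-\frac{u^2}{2V}\quad\text{for every }u>0\tag{19}$$
*if and only if*
$$\lim_{n\to\infty}\frac1{n\epsilon_n^2}\log\big[n\,\mathbb P(j(X)>R+n\epsilon_n)\big]=-\infty.\tag{20}$$

*Proof.* Put $b_n=n\epsilon_n$ and $v_n=n\epsilon_n^2$. Apply (18) with $\gamma=\delta b_n$, and let $\delta\downarrow0$ after $n\to\infty$. The remainders are negligible because $b_n/v_n\to\infty$. Consequently (19) is equivalent to
$$v_n^{-1}\log\mathbb P(G_n>ub_n)\to-u^2/(2V)\quad\text{for every }u>0,\tag{21}$$
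and (i) follows from the same statement for $-G_n$. The rest is the classical truncation argument [17], [18], included for completeness.

We use the one-sided Gärtner–Ellis theorem; see [23]. If $v_n^{-1}\log\mathbb Ee^{\theta v_n\zeta_n}\to\theta^2V/2$ for every $\theta>0$, then $v_n^{-1}\log\mathbb P(\zeta_n>u)\to-u^2/(2V)$ for every $u>0$. Since $Z$ is bounded below, $\mathbb Ee^{-hZ}=1+h^2V/2+o(h^2)$ as $h\downarrow0$. Taking $\zeta_n=-G_n/b_n$ proves (i).

*Sufficiency in (ii).* The sequence $b_n$ is increasing, and $b_{m+1}\le2b_m$. Fix $K>0$. By (20), for $m\ge m_0$,
$$\mathbb P(Z>b_m)\le m^{-1}e^{-(2K+1)v_m}\le b_m^{-2}e^{-2Kv_m}.$$
Since $v_m\ge b_m\epsilon_n$ for $m\le n$, it follows that $\mathbb P(Z>z)\le4z^{-2}e^{-Kz\epsilon_n}$ for $b_{m_0}\le z\le b_n$. With $h=\theta\epsilon_n$, integration by parts gives, for large $n$,
$$\mathbb E[e^{hZ};1/h<Z\le b_n]\le e\,\mathbb P(Z>1/h)+4h^2\int_1^\infty w^{-2}e^{(1-K/\theta)w}dw.$$
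The left side is $o(h^2)$, because $V<\infty$ and $K$ is arbitrary.

Let $\tilde Z=Z\mathbf 1\{Z\le b_n\}$. Then $|\mathbb E\tilde Z|\le V/b_n=o(h)$. Dominated convergence on $\{Z\le1/h\}$ now gives $\mathbb Ee^{h\tilde Z}=1+h^2V/2+o(h^2)$. So (21) holds for the truncated sums. They differ from $G_n$ with probability at most $n\mathbb P(Z>b_n)$, which is negligible by (20).

*Necessity in (ii).* Apply Chebyshev's and Bonferroni's inequalities to the events $\{Z_i>(u+1)b_m,\ G_m-Z_i\ge-b_m\}$, $i\le m$. Since $m\mathbb P(Z>b_m)\le V/v_m\to0$, we get, for large $m$,
$$\mathbb P(G_m>ub_m)\ge\tfrac m2\,\mathbb P\big(Z>(u+1)b_m\big).\tag{22}$$
Given a large $n$, take the largest $m$ with $(u+1)b_m\le b_n$. Then $b_m\ge b_n/(2u+2)$. Monotonicity gives $v_m\ge v_n/(2u+2)$ and $n/m\le(2u+2)^2$. By (21) and (22),
$$\limsup_{n\to\infty} v_n^{-1}\log[n\mathbb P(Z>b_n)]\le-\frac{u^2}{4V(u+1)}.$$
Letting $u\to\infty$ proves (20). ∎

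Condition (20) can fail under squared error. Let $X=Y+N$, where $N\sim\mathcal N(0,D)$ is independent of $Y$, and $P_Y(k)$ is proportional to $1/(k\log^4k)$ for integers $k\ge2$. Grid quantizations of $X$ have finite entropy and $R=I(X;Y)>0$, so (A2) holds. The pair $(P_Y,\frac1{2D})$ satisfies (8), and hence (7). Therefore
$$j(x)=-\log f(x)-\tfrac12\log(2\pi eD),$$
where $f$ is the density of $X$.

We have $-\frac12\le j(X)\le-\log P_Y(Y)+N^2/(2D)$, so $V<\infty$. On the other hand, $f(x)\le C/x$ for $x\ge1$. Hence $\mathbb P(Z>z)\ge cz^{-3}$ for large $z$, and in particular $V>0$. Using (18) with $\gamma=b_n$ and (22) with $u=2$ gives $e_n(R+\epsilon_n)\ge cn^{-2}$ for large $n$. For this source, the limit in (1) is zero whenever $\epsilon_n\to0$ and $n\epsilon_n^2/\log n\to\infty$.

## V. Conclusion

Under (A1), (A2), positive dispersion and Cramér's condition on the tilted information, the optimal excess-distortion probability is given throughout the MD regime by a Gaussian tail at $\sqrt{2nF}$, after a rate shift of $\frac{\log n}{2n}$. With only finite positive dispersion, condition (20) decides whether the dispersion still gives the exponent along monotone sequences.

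Three cases are not settled here. When $V=0$, Theorem 6 gives $e_n(R+\epsilon_n)\le Ce^{-cn\epsilon_n}$ but not the exact decay. The endpoint $D=D_{\min}$ is excluded by (A2). Distortion measures that take infinite values are excluded by (A1), and the proof of Lemma 5 does not apply to them.

## Appendix: Proof of Lemma 3

*Step 1: a compact family.* Choose $0<\theta\le\frac18$ with $L:=3+\mathbb Ee^{16\theta\Lambda^*}<\infty$. Put $h(q)=\sup_{\lambda\in\mathcal I}\mathbb EJ_{q,\lambda}$ and, for $\eta\ge0$,
$$\mathcal K_\eta=\{q:\ \mathbb Ee^{\theta\Lambda_{q,\lambda^*}}\le L,\ h(q)\le R+\eta\}.$$
This set is convex and, by Fatou's lemma, compact. It contains $q^*$ but not $0$.

For $q\in\mathcal K_\eta$, $\lambda\in\mathcal I$ and $|s|\le\theta/4$, let $Q$ be the source with $dQ/dP\propto e^{sJ_{q,\lambda}}$. Define
$$\Gamma_s(q,\lambda)=\frac1s\log\mathbb Ee^{sJ_{q,\lambda}},\qquad\Gamma_0(q,\lambda)=\mathbb EJ_{q,\lambda}.$$
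Then
$$\partial_\lambda\Gamma_s=\mathbb E_QJ',\qquad\partial_\lambda^2\Gamma_s=\mathbb E_QJ''+s\operatorname{Var}_QJ'.$$
By (3) and (6), $e^{sJ}$ times any polynomial in $J,J',J''$ is uniformly integrable over this parameter set. Thus $\Gamma$ and all these moments are jointly continuous in $(s,q,\lambda)$.

For $q\in\mathcal K_0$, (7) shows that $\lambda^*$ maximizes $\Gamma_0(q,\cdot)$ on $\mathcal I$. By (9), $\partial_\lambda^2\Gamma_0(q,\cdot)<0$ on $\mathcal I$. Since $\mathcal K_\eta\downarrow\mathcal K_0$, compactness gives $\eta,s_0>0$ such that, for $q\in\mathcal K_\eta$, $\lambda\in\mathcal I$ and $|s|\le s_0$,
$$\mathbb E_QJ''\le-c,\quad\partial_\lambda^2\Gamma_s\le-c,\quad\partial_\lambda\Gamma_s(q,\lambda^*/2)\ge c,\quad\partial_\lambda\Gamma_s(q,2\lambda^*)\le-c.\tag{23}$$
We fix $\eta$ and decrease $s_0$ as needed.

*Step 2: a saddle point.* Let $\phi_s(z)=z^{-s}/s$ and $\phi_0(z)=-\log z$. These functions are strictly convex. The map $\Gamma_s(\cdot,\lambda)$ is a strictly increasing function of $\mathbb E\phi_s(e^{-\Lambda_{q,\lambda}})$, and $e^{-\Lambda_{q,\lambda}}$ is linear in $q$. Hence $\Gamma_s$ is continuous, quasiconvex in $q$ and strictly concave in $\lambda$ on the compact convex set $\mathcal K_\eta\times\mathcal I$.

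By Sion's minimax theorem [24], it has a saddle point $(q_s,\lambda_s)$, with value $g(s)$. At $s=0$ we take $(q^*,\lambda^*)$. Write $\Lambda_s,J_s,Q_s$ for the corresponding objects, and put $\rho(s)=\mathbb E_{Q_s}J_s$. By (23), $\lambda_s$ is interior to $\mathcal I$, so $\mathbb E_{Q_s}J_s'=0$.

Strict concavity makes $\lambda_s$ unique. Strict convexity of $\phi_s$ then makes $J_s$ unique almost surely. Limits of saddle points are saddle points, so compactness shows that $J_s$ is continuous in $s$ in probability. For the same reason, $\rho(s)$ and $\operatorname{Var}_{Q_s}J_s$ are continuous, and $h(q_s)\to R$ as $s\to0$. Together with (6) and (23), this proves the bounds in (c) for small $s$.

*Step 3: the constraints are inactive.* Suppose $q_s+u(q-q_s)\in\mathcal K_\eta$ for small $u>0$. Differentiate $\mathbb E\phi_s$ along this segment, using monotone convergence of the difference quotients. Optimality of $q_s$ gives
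$$\mathbb E_{Q_s}e^{\Lambda_s-\Lambda_{q,\lambda_s}}\le1.\tag{24}$$

First take $q=q^*$, and put $U=\Lambda_{q_s,\lambda^*}$. For small $s$, (6) and (24) give
$$\mathbb Ee^{U/4-2\Lambda^*}\le\mathbb Ee^{s\Lambda_s}\le2.$$
Separating the cases $U\ge16\Lambda^*$ and $U<16\Lambda^*$ shows that
$$e^{\theta U}\le e^{U/4-2\Lambda^*}+e^{16\theta\Lambda^*}.$$
So $\mathbb Ee^{\theta U}\le L-1$. Also $h(q_s)<R+\eta$ for small $s$.

Both constraints are therefore strict at $q_s$. Mixing $q_s$ with any $q$, with weight $u$ on $q$, increases $\Lambda$ by at most $-\log(1-u)$. Thus (24) holds for every $q$. The choice $q=\delta_y$ gives (b), and integrating (b) against $q_s$ shows that $q_s$ has mass one.

*Step 4: a variational inequality.* By (24) and Jensen's inequality, $q_s$ minimizes $\mathbb E_{Q_s}J_{q,\lambda_s}$ over all $q$. With $\psi(s)=sg(s)$, relations (4) and (5) and the definition of $Q_s$ give
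$$R(Q_s,D)=\rho(s),\qquad D(Q_s\|P)=s\rho(s)-\psi(s).\tag{25}$$
We claim that, for some $\kappa>0$, every source $Q$ with $D(Q\|P)\le\kappa$ satisfies
$$sR(Q,D)\le D(Q\|P)+\psi(s)\quad\text{for }|s|\le s_0.\tag{26}$$
We use the Donsker–Varadhan inequality $\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_Pe^f$. The case $s=0$ is trivial.

Let $s>0$. Taking $f$ to be a small multiple of $\Lambda_{q_s,\lambda}$ shows that $\mathbb E_Q\Lambda_{q_s,\lambda}<\infty$. Taking $f=\pm\sqrt\kappa\,(J'_{q_s,\lambda}-\mathbb E_PJ'_{q_s,\lambda})$ gives
$$|\mathbb E_QJ'_{q_s,\lambda}-\mathbb E_PJ'_{q_s,\lambda}|\le C\sqrt\kappa.$$
For small $\kappa$, the endpoint bounds on $\partial_\lambda\Gamma_0$ in (23) then show that $\mathbb E_QJ'_{q_s,\lambda}=0$ for some $\lambda\in\mathcal I$. By (5),
$$sR(Q,D)\le s\,\mathbb E_QJ_{q_s,\lambda}\le D(Q\|P)+s\Gamma_s(q_s,\lambda)\le D(Q\|P)+\psi(s).$$

Let $s<0$. For every $q$, Jensen's inequality and (24) give
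$$\mathbb Ee^{sJ_{q,\lambda_s}}=e^{\psi(s)}\,\mathbb E_{Q_s}\big[(e^{\Lambda_s-\Lambda_{q,\lambda_s}})^{|s|}\big]\le e^{\psi(s)}.$$
Hence $s\,\mathbb E_QJ_{q,\lambda_s}\le D(Q\|P)+\psi(s)$. Taking the supremum over $q$ and using (4) proves (26).

*Step 5: expansions.* By (8), $\partial_\lambda\Gamma_s(q^*,\lambda^*)=O(s)$. The strong concavity in (23) gives
$$g(s)\le\max_{\lambda\in\mathcal I}\Gamma_s(q^*,\lambda)\le\Gamma_s(q^*,\lambda^*)+O(s^2).$$
For a lower bound, put $\tilde J=J_{q_s,\lambda^*}$. By (8), $\mathbb Ee^{j-\tilde J}\le1$. Apply Hölder's inequality to
$$e^{sj/(1+s)}=(e^{s\tilde J})^{1/(1+s)}(e^{j-\tilde J})^{s/(1+s)}\quad\text{if }s>0,$$
and to
$$e^{s\tilde J}=(e^{sj/(1+s)})^{1+s}(e^{j-\tilde J})^{-s}\quad\text{if }s<0.$$
In both cases,
$$g(s)\ge\Gamma_s(q_s,\lambda^*)\ge\Gamma_{s/(1+s)}(q^*,\lambda^*).$$
Since $\Gamma_s(q^*,\lambda^*)=R+sV/2+O(s^2)$, we conclude that
$$\psi(s)=sR+\tfrac12s^2V+O(|s|^3).\tag{27}$$

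Next, $\operatorname{Var}_{Q_s}J_s\to V$, so
$$D(Q_s\|P)=\log\mathbb E_{Q_s}e^{-s(J_s-\rho(s))}=\tfrac12s^2V+o(s^2).$$
By (25) and (27), $\rho(s)=R+sV+o(s)$. As $\rho$ is continuous, every small $\epsilon$ equals $\rho(s)-R$ for some $s=\epsilon(1/V+o(1))$. We take $(q,\lambda,Q)=(q_s,\lambda_s,Q_s)$.

By (25), $Q_s$ is feasible in the definition of $F(\epsilon)$, and its divergence is below $\kappa$ for small $\epsilon$. Since $s$ has the sign of $\epsilon$, (26) shows that no feasible source has smaller divergence. Therefore
$$F(\epsilon)=D(Q_s\|P)=s(R+\epsilon)-\psi(s),$$
which completes (a).

By (27), $F(\epsilon)\le\epsilon^2/(2V)+O(|\epsilon|^3)$. Applying (26) to $Q_s$, with $\epsilon/V$ in place of $s$, gives the matching lower bound. This completes (d). ∎
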